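# The Value of Randomizing the First Look in Time-Adaptive Repeated Significance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how much an optimal test for the drift of a Wiener process can gain from randomization. At most $M$ adaptively timed looks are allowed, and the error probabilities may not exceed $\alpha$ and $\beta$. Leifer and Slud (2002) showed that the Lagrangian form of this problem has a nonrandomized solution. We show that the constrained problem need not have one, for any $M\ge2$.

For fixed $M\ge 2$, consider all priors and all losses whose ratio to trial duration is nonincreasing in the duration. As $\alpha=\beta\to0$, the supremum of the ratio of the best nonrandomized risk to the best randomized risk is
$$1+\frac{2/e+o(1)}{\log(1/\alpha)}.$$
For $M\ge4$ the same formula holds when the loss is simply the trial duration. For that loss, with $M\ge3$, size $0.025$ and power $0.9$, there is a prior under which every nonrandomized procedure costs at least 27% more than the optimum.

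*Key words and phrases:* average sample number; behavioral decision rule; duality gap; group-sequential test; mixed single-sample test.

## 1 Introduction

Let $W(t)=W_0(t)+\theta t$, where $W_0$ is a standard Wiener process. A statistician tests $\theta=0$ against $\theta=\theta_1>0$ by looking at $W$ at most $M$ times, choosing each look-time in the light of earlier observations. Once data have been seen, they can stand in for any auxiliary randomization. The first look-time, however, is chosen before there are data. Our subject is the loss incurred by requiring it to be a constant.

### 1.1 Motivation

Leifer and Slud (2002), hereafter LS, treat the design of a clinical trial as the minimization of a Bayes risk under type I and II error constraints. This is their Problem P. Their Lemma 4.5 gives a nonrandomized solution of Problem L, in which Lagrange multipliers replace the constraints. Their numerical method for Problem P then optimizes over a constant first look-time.

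A constant first look-time is customary in this field. Examples include Hald (1975), Eales and Jennison (1992), Jennison and Turnbull (2006), and recently Ham, Jasin and Zhao (2026) and He, Yu, Cro and Billot (2026). But nonrandomized solutions of Problem L need not reach every prescribed pair of error probabilities. The question is how much is then lost.

The closest earlier work concerns a single look. Cohen (1958), following observations of Kruskal, Raiffa, and Hodges and Lehmann, studied the improvement of fixed-sample tests by drawing the sample size at random. In the other direction, Dvoretzky, Wald and Wolfowitz (1951) showed that an atomless observation can replace subsequent randomization. Feinberg and Piunovskiy (2002) proved a corresponding result for constrained Markov decision processes with atomless initial and transition laws. These results do not cover a choice made before any observation. The asymptotic theory of multistage tests (Lorden 1983, Bartroff 2007) studies the cost of sampling in stages, which is a different comparison.

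We know of no earlier sharp bound, uniform over priors and losses, on the value of randomization with several looks.

### 1.2 Problem Formulation

An *$M$-look procedure* $\delta$ consists of times $0\le\tau_1\le\dots\le\tau_M=\tau<\infty$ and a rejection indicator $\chi$. Each $\tau_j$ is a measurable function of the earlier observations $W(\tau_i)$, and $\chi$ is a measurable function of all of them. A look after a zero time increment reveals nothing and can be moved to the end.

A *behavioral* procedure may also use an independent uniform variable. Conditioning on its value $v$ gives a *nonrandomized* procedure $\delta_v$, for which $\tau_1$ is constant.

The *strength* of $\delta$ is the pair $\alpha(\delta)=P_0(\chi=1)$, $\beta(\delta)=P_{\theta_1}(\chi=0)$. For a finite measure $\pi$ and a measurable loss $L\ge0$, the risk is
$$r(\delta)=\int E_\theta L(\tau,\chi,\theta)\,\pi(d\theta).$$
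We study ratios of risks, so $\pi$ need not be normalized.

**Assumption G.** $L(Kt,\chi,\theta)\le K\,L(t,\chi,\theta)$ for all $K\ge1$ and all $(t,\chi,\theta)$.

The losses of LS satisfy this whenever their duration cost $c_1$ and lateness cost $c_3$ are concave in time, whatever the wrong-decision cost $c_2$. This includes the loss in their Table 1. We call $L=t$ the *average sample number* (ASN) loss.

For $\alpha,\beta>0$ with $\alpha+\beta<1$, let $V(\alpha,\beta)$ be the infimum of $r(\delta)$ over nonrandomized $M$-look procedures with $\alpha(\delta)\le\alpha$ and $\beta(\delta)\le\beta$. Let $V^*(\alpha,\beta)$ be the corresponding infimum over behavioral procedures.

> **Problem R.** Determine $G_M(\alpha,\beta)=\sup V(\alpha,\beta)/V^*(\alpha,\beta)$, the supremum being over all $\pi$ and $L$ satisfying Assumption G with $0<V^*<\infty$.

Write $G_M^{\rm ASN}$ for the supremum restricted to the ASN loss. By Brownian scaling, neither supremum depends on $\theta_1$. Throughout,
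$$\ell_0=\log(1/\alpha),\qquad \ell_1=\log(1/\beta),\qquad \ell=\min(\ell_0,\ell_1).$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_a=\Phi^{-1}(1-a)$.

**Remark 1.1.** Our examples have finitely supported priors and only continuous, nondecreasing duration costs. They can be made to satisfy Assumptions 1.1–1.4 of LS. Add $\epsilon t$ to the duration cost on the support and use cost $t$ elsewhere. Then set $c_2\equiv\epsilon$ and add mass $\epsilon$ at $0$ and $\theta_1$.

These changes cannot decrease $V$. The original $V^*$ is convex, hence continuous, in $(\alpha,\beta)$, so by truncation it is approached by procedures of bounded duration. The risk of such a procedure rises by $O(\epsilon)$. All our lower bounds therefore apply to Problem P under the assumptions of LS. □

### 1.3 Organization of the paper

Section 2 proves an upper bound on $G_M(\alpha,\beta)$ for fixed $M$ as $\alpha,\beta\to0$. Section 3 shows that its order is attained when $\alpha=\beta$ with two looks, the ASN loss and a two-point prior. Section 4 contains the main result, Theorem 4.1, which gives the sharp constant $2/e$ for $\alpha=\beta$ and every fixed $M\ge2$. Section 5 treats fixed error probabilities, and Section 6 records what remains undetermined. Two longer proofs are in the Appendix.

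## 2 An Upper Bound for All Priors

The first lemma is the argument of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 2.1.** *If a behavioral $M$-look procedure has finite risk and a constant first look-time $\tau_1>0$, then some nonrandomized $M$-look procedure has the same strength and risk.*

**Proof.** The mean of an integrable random vector is a finite convex combination of its values. Applying this to $(\alpha(\delta_v),\beta(\delta_v),r(\delta_v))$, we may assume that the procedure chooses among finitely many nonrandomized $\delta_i$ with probabilities $p_i$.

Each of $\alpha(\delta_i)$, $\beta(\delta_i)$, $r(\delta_i)$ is the Lebesgue integral of an integrable function of $x=W(\tau_1)$. Lyapunov's convexity theorem gives a Borel partition $\{A_i\}$ of $\mathbb R$ such that $A_i$ carries the fraction $p_i$ of each of these integrals. Follow $\delta_i$ when $W(\tau_1)\in A_i$. □

The next lemma, proved in Appendix A.1, says that the error exponents of any procedure can be raised by a small percentage at essentially the same percentage cost in risk. No regularity of the stopping regions is needed.

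**Lemma 2.2.** *Fix $M$ and $\epsilon\in(0,1/4)$. Under Assumption G, the following holds once $\ell$ exceeds a constant depending only on $M$ and $\epsilon$. Let $\delta$ be a nonrandomized $M$-look procedure of finite risk with $\alpha(\delta)\le\ell^2\alpha$ and $\beta(\delta)\le\ell^2\beta$, and let $\epsilon/\ell\le\kappa\le\ell^{-1/2}$. Then there is a nonrandomized $M$-look procedure $\delta'$ with*
$$\alpha(\delta')\le e^{-(1-2\epsilon)\kappa\ell_0}\alpha(\delta),\qquad
\beta(\delta')\le e^{-(1-2\epsilon)\kappa\ell_1}\beta(\delta),\qquad
r(\delta')\le e^{(1+\epsilon)\kappa}r(\delta).$$

**Theorem 2.1.** *For fixed $M$, as $\alpha,\beta\to0$,*
$$G_M(\alpha,\beta)\le 1+\frac{1+o(1)}{e}\Big(\frac1{\ell_0}+\frac1{\ell_1}\Big).$$

**Proof.** Let $\delta$ be a feasible behavioral procedure of finite risk. Put $x_v=\alpha(\delta_v)/\alpha$ and $y_v=\beta(\delta_v)/\beta$. Both have mean at most one, so both are at most $\ell^2$ outside an event of probability at most $2\ell^{-2}$. For such $v$, apply Lemma 2.2 with
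$$\kappa_v=\frac1{1-2\epsilon}\max\Big(\frac{\log^+x_v}{\ell_0},\frac{\log^+y_v}{\ell_1}\Big)+\frac\epsilon\ell .$$
The resulting procedure is feasible. Hence $r(\delta_v)\ge\{1-(1+\epsilon)\kappa_v\}V(\alpha,\beta)$. Since $\log^+x\le x/e$, averaging gives
$$r(\delta)\ge V(\alpha,\beta)\Big\{1-\frac2{\ell^2}-\frac{1+\epsilon}{(1-2\epsilon)e}\Big(\frac1{\ell_0}+\frac1{\ell_1}\Big)-\frac{\epsilon(1+\epsilon)}\ell\Big\}.$$
As $\epsilon$ is arbitrary, the theorem follows. □

Theorem 2.1 compares $V(\alpha,\alpha)$ with $V^*(\alpha,\alpha)$, and Lemma 2.2 compares $V(\eta\alpha,\eta\alpha)$ with $V(\alpha,\alpha)$. Since $2/e<1$, they give, for fixed $\eta\in(0,1)$ and all small $\alpha$,
$$V^*(\eta\alpha,\eta\alpha)\le\Big(1+\frac{1+\log(1/\eta)}\ell\Big)V^*(\alpha,\alpha).\tag{1}$$

## 3 Two-Look Procedures

The proof of Theorem 2.1 indicates what an extremal problem must contain. There must be three equally costly designs with different first looks. The cost of one should respond only to $\alpha$, that of another only to $\beta$, and that of the third to neither. This section constructs the first two.

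Take $\alpha=\beta$ and $z=\sqrt{2\ell}$. Fix $\rho\in(0,1]$ and $\epsilon\in(0,1/4)$, and set
$$\theta_0=0,\qquad\theta_1=\rho z,\qquad u_+=z,\qquad u_-=\theta_1-z/\sqrt{1+\epsilon}.$$
For $j=0,1$ define $I_{\pm,j}(t)=1-(u_\pm-\theta_j)^2t/z^2$, which does not depend on $\alpha$. Put
$$\sigma_\pm(t)=\rho^{-2}\Big(\sqrt{I_{\pm,0}(t)}+\sqrt{I_{\pm,1}(t)}\Big)^2$$
when both $I_{\pm,j}(t)$ are positive, and $\sigma_\pm(t)=0$ otherwise. This will be the limiting second-stage duration under drift $u_\pm$ after a first look at $t$.

The function $\sigma_+$ is positive and concave on $[0,1)$ and jumps down to zero at $1$. The function $\sigma_-$ behaves in the same way, with its jump at $1+\epsilon$.

Let $w_-=\epsilon/\sigma_-(1)$, which is $O(\epsilon)$ for fixed $\rho$. For $c,w_+>0$ define
$$r_c(\delta)=c\,E\tau_1+w_+E_{u_+}(\tau-\tau_1)+w_-E_{u_-}(\tau-\tau_1),$$
$$H(t)=ct+w_+\sigma_+(t)+w_-\sigma_-(t).$$
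Then $H(0)\ge4w_+/\rho^2$, $H(1)=c+\epsilon$ and $H(1+\epsilon)=c(1+\epsilon)$. Suppose $H(0)>H(1)$. Concavity between the downward jumps shows that
$$\operatorname*{arg\,min}_{t\ge0}H(t)=\begin{cases}\{1\},&c>1,\\ \{1,1+\epsilon\},&c=1,\\ \{1+\epsilon\},&c<1.\end{cases}\tag{2}$$

For a closed interval $\mathcal T\subset[0,\infty)$, let $U(a,b)$ be the infimum of $r_c$ over behavioral two-look procedures with $\tau_1\in\mathcal T$ and strength at most $(a,b)$. The following lemma is proved in Appendix A.2.

**Lemma 3.1.** *Suppose $H$ has a unique minimizer $t^*$ on $\mathcal T$, lying in the interior of $\mathcal T$ and in $\{1,1+\epsilon\}$. Fix $\omega>1>\eta>0$. Let $(a,b)=(\omega\alpha,\eta\alpha)$ if $t^*=1$, and $(a,b)=(\eta\alpha,\omega\alpha)$ if $t^*=1+\epsilon$. Then, as $\alpha\to0$, we have $U(\alpha,\alpha)\to H(t^*)$ and*
$$\liminf\ \ell\,\{U(\alpha,\alpha)-U(a,b)\}\ge(1-\epsilon)\,c\log\omega-C\sqrt\epsilon,$$
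*where $C$ depends only on $\rho,\omega,\eta$. The same holds if $c$ and $w_+$ vary with $\alpha$ and have positive limits, with the limits used in $H$ and in the bound.*

**Proposition 3.1.** *Let $M=2$, $L=t$ and $\gamma<\log2$. For all small $\alpha$ there is a prior on two points of $(0,\theta_1]$ for which $V(\alpha,\alpha)\ge(1+\gamma/\ell)V^*(\alpha,\alpha)$.*

**Proof.** Take $\rho=1$ and $w_+=c-w_-$, with $c$ near $1$. Then $r_c$ is the ASN risk for masses $w_\pm$ at $u_\pm\in(0,\theta_1]$.

Let $U_1,U_2$ correspond to $\mathcal T_1=[0,1+\epsilon/2]$ and $\mathcal T_2=[1+\epsilon/2,\infty)$. The concavity and jumps behind (2) show that, for $c$ near $1$, the unique minimizers of $H$ on these intervals are $1$ and $1+\epsilon$. Hence
$$U_1(\alpha,\alpha)-U_2(\alpha,\alpha)\to\epsilon(1-c).$$
Each $U_i$ is concave, and so continuous, in $c$. We can therefore choose $c=c(\alpha)\to1$ to make the two values equal. Their common value tends to $1+\epsilon$. It is a lower bound for $V(\alpha,\alpha)$, because a constant $\tau_1$ belongs to one of the two intervals.

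Now mix with equal probabilities near-optimal procedures for $U_1((2-\eta)\alpha,\eta\alpha)$ and $U_2(\eta\alpha,(2-\eta)\alpha)$. The mixture is feasible. By Lemma 3.1 it improves on the common value by at least
$$\{(1-\epsilon)\log(2-\eta)-C\sqrt\epsilon-o(1)\}/\ell.$$
Choose $\eta$, and then $\epsilon$, small. □

Thus an exact optimization over a constant $\tau_1$, as in Section 8 of LS, can miss the optimum even for a two-point prior.

## 4 Multi-Look Procedures

Additional looks threaten this construction, since one very early look could serve as a coin toss. We prevent that by adding atoms to the prior which make the first look-time a commitment. Paying for a later first look reduces a charge incurred later in the trial.

### 4.1 Commitment at the first look

Fix $\alpha,\beta,\theta_1$, an integer $\nu\ge1$, and a finitely supported measure $\pi_0$, possibly zero. For $n\ge2$, fix
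$$m_1>\dots>m_n=0,\qquad 0=f_1\le\dots\le f_n.$$
Let $U_i(a,b)$ be the infimum of
$$m_iE\tau_1+\int E_\theta\tau\,\pi_0(d\theta)\tag{3}$$
over behavioral $\nu$-look procedures of strength at most $(a,b)$.

**Lemma 4.1.** *Let $p_i,a_i,b_i>0$ satisfy $\sum p_i=1$, $\sum p_ia_i\le\alpha$ and $\sum p_ib_i\le\beta$. Put*
$$\underline v=\min_i\{f_i+U_i(\alpha,\beta)\},\qquad \bar v=\sum_ip_i\{f_i+U_i(a_i,b_i)\},$$
*and suppose $\bar v>0$. Then $G_M(\alpha,\beta)\ge\underline v/\bar v$ for $M\ge\nu$, and $G^{\rm ASN}_M(\alpha,\beta)\ge\underline v/\bar v$ for $M\ge\nu+2$.*

**Proof.** Each $U_i$ is finite and convex on $(0,\infty)^2$, hence continuous. By approximation we may assume that the $f_i$ increase strictly and that both budget inequalities are strict.

Given $\epsilon>0$, choose $\delta_i$ of strength at most $(a_i,b_i)$ for which (3) is at most $U_i(a_i,b_i)+\epsilon$. We may require all its look-times to lie in some $[t_-,t_+]\subset(0,\infty)$. To arrange this, start with slightly smaller errors, truncate at a large time, and postpone every look by a small $t_-$. The original first observation can be simulated from the postponed one by a Brownian bridge, and later increments are used as they come.

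*The case $M=\nu$.* Keep loss $t$ on the support of $\pi_0$. Add unit mass at a large drift $N$, with the concave loss $\Gamma(t)=\min_i(f_i+m_it)$. A feasible nonrandomized procedure has risk at least
$$\Gamma(\tau_1)+\int E_\theta\tau\,\pi_0(d\theta)\ge\underline v.$$
For a behavioral competitor, use $\delta_i$ with probability $p_i$, but stop and reject if $W(\tau_1)>N\tau_1/2$. As $N\to\infty$, this is eventually feasible and has risk at most $\bar v+\epsilon+o(1)$.

*The construction for $M>\nu$.* Put $\mu=M-\nu$ and $h=\max(\mu,2)$. For a parameter $R\to\infty$, define
$$\mathcal E_1(f)=fR,\qquad \mathcal E_{j+1}(f)=\exp\{\mathcal E_j(f)/2\}.$$
Choose $f_{n+1}>\max(f_n,\underline v)$, and set
$$N^2=\mathcal E_h(f_{n+1}),\qquad T(f)=\mathcal E_h(f)/N^2,\qquad v_i=T(f_i)^{-1/2}\quad(2\le i\le n).$$
Then $T(f_{n+1})=1$, and $T(f)/T(f')\to0$ whenever $0\le f<f'$.

Add to $\pi_0$ mass $m_{i-1}-m_i$ at each $v_i$, and use loss $t$ at all these atoms. Add also unit mass at $N$, with loss
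$$\Gamma(t)=\begin{cases}N^2t/R,&\mu\ge2,\\ 2R^{-1}\log(1+N^2t),&\mu=1.\end{cases}$$
Assumption G holds. For $\mu\ge2$, absorbing $N^2/R$ into the prior makes this an ASN problem.

*Upper bound on $V^*$.* Take $\epsilon<\min_i(f_{i+1}-f_i)$. Choose $i$ with probability $p_i$, and fix numbers $f_i+\epsilon>g_1>\dots>g_\mu>f_i$. Take preliminary looks at the times $\mathcal E_j(g_j)/N^2$ if $\mu\ge2$, or at $T(g_1)$ if $\mu=1$. In both cases the last is at $T(g_\mu)\to0$.

At each preliminary look, stop and reject if $W(t)/\sqrt t\ge z_0$. If the trial survives them all, run $\delta_i$ on the subsequent increments, but stop and reject at its first look if the increment divided by its duration exceeds $v_n/2$. For a large constant $z_0$ and all large $R$, the mixture is feasible. Its duration is at most $1+t_+$.

Under $v_j$ with $j\le i$, the trial stops by time $T(g_\mu)$ with probability tending to one. Under $v_j$ with $j>i$, it stops by the first look of $\delta_i$ with probability tending to one. The latter atoms have total mass $m_i$. Given $i$, all atoms other than $N$ therefore contribute at most $U_i(a_i,b_i)+\epsilon+o(1)$.

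For $\mu\ge2$, the atom $N$ contributes at most
$$g_1+\frac1R\sum_{j<\mu}\mathcal E_{j+1}(g_{j+1})\,\Phi\Big(z_0-\sqrt{\mathcal E_j(g_j)}\Big)+\frac{(1+t_+)N^2}{R}\,\Phi\Big(z_0-\sqrt{\mathcal E_\mu(g_\mu)}\Big).$$
This is $g_1+o(1)$, because $g_{j+1}<g_j$ and $\log N=o(\mathcal E_\mu(g_\mu))$. For $\mu=1$ the contribution is again $g_1+o(1)$. Indeed, $\Gamma(T(g_1))\to g_1$, the probability of continuing tends to zero, and $\Gamma(1+t_+)$ is bounded. Hence $\limsup V^*\le\bar v+2\epsilon$.

*Lower bound on $V$.* Consider feasible nonrandomized procedures $\delta$ with $r(\delta)\le\underline v$ along a sequence $R\to\infty$. If there are none, we are done. Pass to a subsequence on which $\Gamma(\tau_1)\to f$, and take $i\le n$ with $f_i\le f<f_{i+1}$. We claim that
$$P_0\{\tau_\mu>T(f')\}\to0\quad\text{for every }f'>f.\tag{4}$$
For $\mu=1$ this follows from $\Gamma(T(f'))\to f'$.

For $\mu\ge2$, we show by induction on $j$ that $P_0\{N^2\tau_j>\mathcal E_j(f')\}\to0$ for every $f'>f$. The case $j=1$ is immediate. For the inductive step take $f<f''<f'$, and let
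$$A=\{N^2\tau_j\le\mathcal E_j(f''),\ N^2\tau_{j+1}>\mathcal E_{j+1}(f')\}.$$
Markov's inequality gives
$$P_N(A)\le\underline vR/\mathcal E_{j+1}(f')=\exp\{-(1+o(1))\mathcal E_j(f')/2\}.$$
The event $A$ is determined by the path up to time $\mathcal E_j(f'')/N^2$. The Neyman–Pearson Lemma therefore yields
$$P_0(A)\le\Phi\Big(\sqrt{\mathcal E_j(f'')}-(1+o(1))\sqrt{\mathcal E_j(f')}\Big)\to0.$$
This proves (4).

Fix $f'\in(f,f_{i+1})$, and let $\Theta=\{\theta_1\}\cup\operatorname{supp}\pi_0\cup\{v_j:j>i\}$. Every $\theta\in\Theta$ satisfies $\theta^2T(f')\to0$. By (4), the event
$$D=\big\{\exp(\theta W(\tau_\mu)-\theta^2\tau_\mu/2)\ge1-\epsilon\ \text{ for all }\theta\in\Theta\big\}$$
has $P_0$-probability tending to one.

Define a behavioral $\nu$-look procedure $\delta^\circ$ as follows. Simulate the first $\mu$ looks of $\delta$ under zero drift. Off $D$, accept without data. On $D$, complete $\delta$ using real increments. The likelihood ratio bound defining $D$ gives
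$$\alpha(\delta^\circ)\le\alpha,\qquad\beta(\delta^\circ)\le\frac\beta{1-\epsilon}+o(1),\qquad E_\theta\tau\ge(1-\epsilon)E_\theta\tau^\circ\quad(\theta\in\Theta).$$
Also $E_{v_j}\tau^\circ\ge E\tau_1^\circ$, and the atom $N$ contributes at least $\Gamma(\tau_1)$. Therefore
$$\liminf r(\delta)\ge f_i+(1-\epsilon)\,U_i\big(\alpha,\beta/(1-\epsilon)\big).$$
Letting $\epsilon\to0$ gives $\liminf V\ge\underline v$. □

### 4.2 The sharp constant

**Theorem 4.1.** *For each fixed $M\ge2$, as $\alpha\to0$,*
$$G_M(\alpha,\alpha)=1+\frac{2/e+o(1)}{\log(1/\alpha)}.$$
*For each fixed $M\ge4$, the same formula holds for $G_M^{\rm ASN}(\alpha,\alpha)$.*

**Proof.** Theorem 2.1 gives the upper bound. For the lower bound use the setting of Section 3, with $w_+=\rho^2$ and with $\rho$ and $\epsilon$ small. Put $w=w_++w_-$. In Lemma 4.1 take $\nu=2$, let $\pi_0$ have masses $w_\pm$ at $u_\pm$, and set
$$(m_1,m_2,m_3)=(1+\epsilon-w,\ 1-\epsilon-w,\ 0).$$
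Then $U_i$ is the function $U$ of Section 3 for $\mathcal T=[0,\infty)$ and $c=m_i+w$. By (2) and Lemma 3.1,
$$U_1(\alpha,\alpha)\to1+2\epsilon,\qquad U_3(\alpha,\alpha)\to w(1+\epsilon).$$
Choose $f_i=U_1(\alpha,\alpha)-U_i(\alpha,\alpha)$. The three options then tie exactly, and $\underline v=U_1(\alpha,\alpha)$.

For small $\eta>0$, allocate the error probabilities as in Table 1. Both averages are at most $\alpha$.

*Table 1: The three components of the randomized design.*

| $i$ | $p_i$ | $a_i$ | $b_i$ |
|---|---|---|---|
| 1 | $(1-\eta)/e$ | $e\alpha$ | $\eta\alpha$ |
| 2 | $(1-\eta)/e$ | $\eta\alpha$ | $e\alpha$ |
| 3 | $1-2(1-\eta)/e$ | $\eta\alpha$ | $\eta\alpha$ |

Apply Lemma 3.1 with $\omega=e$ to the first two rows. Apply (1) to the third, noting that $U_3$ is $V^*$ for the two-look ASN problem with prior $\pi_0$. This gives
$$\liminf\ \ell(\underline v-\bar v)\ge\frac{2(1-\eta)}e\big(1-\epsilon-C\sqrt\epsilon\big)-w(1+\epsilon)\{1+\log(1/\eta)\}.$$
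Let $\epsilon\to0$, so that $w\to\rho^2$. Then let $\rho\to0$, and finally $\eta\to0$. The right side tends to $2/e$, and the limit $1+2\epsilon$ of $\underline v$ tends to one. Lemma 4.1 completes the proof. □

**Remark 4.1.** Two designs cannot achieve this gain. For a mixture of two nonrandomized procedures with weights $p_1,p_2$, the proof of Theorem 2.1 has $x_i,y_i\le1/p_i$. The relative gain at $\alpha=\beta$ is then at most $\{\sum p_i\log(1/p_i)+o(1)\}/\ell$. This is at most $(\log2+o(1))/\ell$, and $\log 2<2/e$. □

## 5 Example at a Conventional Strength

Take $\theta_1=1$. Let $F(a,b)=(z_a+z_b)_+^2$, the duration of the fixed-sample test of strength $(a,b)$. Let $F^*(a,b)\le F(a,b)$ be the infimum of the expected duration over behavioral one-look tests, which are the mixed tests of Cohen (1958). A total variation bound gives $1-\alpha-\beta\le E\sqrt\tau$ for such tests, so $F^*(\alpha,\beta)>0$.

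Apply Lemma 4.1 with $\nu=1$, $\pi_0=0$, $(m_1,m_2)=(1,0)$ and $f_2=F^*(\alpha,\beta)$. Give the first option probability $p$ and, in the limit, all of both error budgets. For $\alpha+\beta\le p<1$ and $M\ge3$ we obtain
$$G_M^{\rm ASN}(\alpha,\beta)\ge\Big\{1-p+p\,\frac{F(\alpha/p,\beta/p)}{F^*(\alpha,\beta)}\Big\}^{-1}.\tag{5}$$
The same bound holds for $G_2$.

**Corollary 5.1.** *For every $M\ge3$:*

1. *$G_M^{\rm ASN}(\alpha,\beta)\ge1/(1-\alpha-\beta)$ whenever $\alpha,\beta>0$ and $\alpha+\beta<1$;*
2. *$G_M^{\rm ASN}(0.025,0.1)>1.27$;*
3. *$G_M^{\rm ASN}(\alpha,\alpha)\ge1+(1/e-o(1))/\ell$ as $\alpha\to0$.*

*The first two bounds also hold for $G_2$.*

**Proof.** For the first bound take $p=\alpha+\beta$ in (5).

For the others we need $F^*$. Let $\alpha,\beta<1/2$, and put $s=z_\alpha+z_\beta$, $\lambda_0=2s/\phi(z_\alpha)$ and $\lambda_1=2s/\phi(z_\beta)$. The function
$$(\xi+\zeta)_+^2+\lambda_0\Phi(-\xi)+\lambda_1\Phi(-\zeta)$$
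is convex on the positive quadrant and stationary at $(z_\alpha,z_\beta)$. Outside that quadrant it is at least $\min(\lambda_0,\lambda_1)/2$. Suppose that
$$s^2+\lambda_0\alpha+\lambda_1\beta\le\min(\lambda_0,\lambda_1)/2.\tag{6}$$
Then the stationary point is a global minimum, and averaging over the components of a mixed test gives $F^*(\alpha,\beta)=F(\alpha,\beta)$.

At $(0.025,0.1)$ we have $s^2\approx10.507$, $\lambda_0\approx110.9$ and $\lambda_1\approx36.94$. The two sides of (6) are about $16.97$ and $18.47$. With $p=0.4$ we have $F(0.0625,0.25)\approx4.878$, and the right side of (5) exceeds $1.272$.

Condition (6) also holds for all small $\alpha=\beta$. Since $F(e\alpha,e\alpha)/F(\alpha,\alpha)=1-(1+o(1))/\ell$, taking $p=1/e$ gives the third bound. □

**Remark 5.1.** Without Assumption G, the ratio is unbounded at strength $(0.025,0.1)$ for every $M\ge2$. For $M>\nu$, the proof of Lemma 4.1 is unchanged if the loss at the atoms $v_j$ is $(t-t_0)_+$ and $E\tau_1$ in (3) is replaced by $E(\tau_1-t_0)_+$.

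In the construction above take $t_0=F(\alpha/p,\beta/p)$. Then $U_1(\alpha/p,\beta/p)=0$, while Jensen's inequality gives $U_1(\alpha,\beta)\ge F^*(\alpha,\beta)-t_0>0$. With $f_2=U_1(\alpha,\beta)$, the resulting bound is $1/(1-p)$, for $p$ arbitrarily close to one. □

## 6 Concluding Remarks

Under Assumption G, with $M$ fixed and small error probabilities, the best nonrandomized procedure is nearly optimal uniformly over priors. It need not be exactly optimal. For $\alpha=\beta$ and $M\ge2$, the worst relative gap decreases only as $1/\log(1/\alpha)$, even for the ASN loss.

The priors in Sections 4 and 5 have extremely widely separated atoms. They establish worst cases, and we make no claim that the particular trial computed by LS benefits from randomization.

Three matters are left undetermined. For the ASN loss, our bounds on the constant are $\log2$ and $2/e$ when $M=2$, and $1/e$ and $2/e$ when $M=3$. We have proved Theorem 2.1 sharp only for $\alpha=\beta$. Finally, we have not shown its error term to be uniform in $M$.

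## A Appendix

### A.1 Proof of Lemma 2.2

All $o(\cdot)$ and $O(\cdot)$ terms refer to $\ell\to\infty$ and are uniform given $M$ and $\epsilon$. Since $\alpha(\delta)+\beta(\delta)<1$, the procedure takes data, and we may assume $\tau_1>0$.

*Coordinates.* Put $\tau_0=0$ and $S_j=\sqrt{\tau_j-\tau_{j-1}}$. Let $x_j$ be the $j$th increment of $W$ divided by $S_j$, or an unused standard normal variable if $S_j=0$. Then $S_j$ is a function of $x_1,\dots,x_{j-1}$. Under $P_\theta$, the vector $x\in\mathbb R^M$ has density $(2\pi)^{-M/2}e^{-q_\theta(x)/2}$, where
$$q_\theta(x)=\sum_j(x_j-\theta S_j)^2 .$$

*A small set to be avoided.* Let
$$B_M=\{\chi=1,\ q_0\le2(1-\epsilon)\ell_0\}\cup\{\chi=0,\ q_{\theta_1}\le2(1-\epsilon)\ell_1\}.$$
The error bounds show that its Lebesgue measure is at most $2(2\pi)^{M/2}\ell^2e^{-\epsilon\ell}$, which is at most $\ell^{-8M}$ for large $\ell$.

Recursively, let $B_{j-1}\subset\mathbb R^{j-1}$ consist of the points over which the section of $B_j$ has length greater than $\ell^{-8}$. By Fubini's theorem, $B_j$ has measure at most $\ell^{-8j}$.

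*A family of modified procedures.* For $\kappa\le k\le1$ and $0\le s\le1$, put $K=1+k$. Define $\delta_{k,s}$ by feeding artificial inputs $x_j$ to $\delta$, generated as follows.

1. Sample for a time $KS_j^2$ and divide the increment by $KS_j$. This gives a $N(\theta S_j,1/K)$ variable, which is simulated if $S_j=0$.
2. Add $s/K$ or $-s/K$, with equal probabilities.
3. Draw $x_j$ uniformly from the interval of half-length $\ell^{-4}$ about the result, omitting values for which $(x_1,\dots,x_j)\in B_j$.

By induction the omitted set has length at most $\ell^{-8}$, and the final vector avoids $B_M$. The procedure has duration $K\tau(x)$, decision $\chi(x)$, and a constant positive first look-time. By Lemma 2.1, it suffices to find $k$ and $s$ for which it satisfies the three required inequalities.

After step 2, the conditional density at $\theta S_j+y$ is
$$\phi(y)\sqrt K\,\exp\{-ky^2/2-s^2/(2K)\}\cosh(sy).$$
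Its logarithmic derivative is at most $2|y|+1$ in absolute value. Hence step 3 increases this density by a factor of at most $\exp\{5\ell^{-4}(1+y^2)\}$.

Write $k'=k-10\ell^{-4}$, and define $\kappa'$ likewise. Use $\log\cosh u\le\min(u^2/2,|u|)$ and multiply over $j$. The ratio of the new density of $x$ to the old one, under $P_\theta$, is at most
$$\exp\Big\{\frac{Mk}2-\frac{Ms^2}{2K}+o(k)+\psi(q_\theta)\Big\},\qquad
\psi(q)=-\frac{k'q}2+\min\Big(\frac{s^2q}2,\ s\sqrt{Mq}\Big).\tag{7}$$

If $r(\delta)=0$, the new risk is also zero, and the error calculation of Case 1 below suffices. Otherwise let $\mathbb Q$ be the law of $q=q_\theta(x)$ under the probability measure
$$L(\tau(x),\chi(x),\theta)\,P_\theta(dx)\,\pi(d\theta)/r(\delta).$$
Assumption G and (7) give
$$\frac{r(\delta_{k,s})}{r(\delta)}\le\exp\Big\{\Big(1+\frac M2\Big)k-\frac{Ms^2}{2K}+o(k)\Big\}\,E_{\mathbb Q}e^{\psi(q)}.\tag{8}$$

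*Case 1: $E_{\mathbb Q}(1-e^{-\kappa'q/2})\ge(M-\epsilon)\kappa/2$.* Take $k=\kappa$ and $s=0$. Then (8) is at most $\exp\{(1+\epsilon/2+o(1))\kappa\}$.

On $\{\chi=1\}\setminus B_M$ we have $q_0>2(1-\epsilon)\ell_0$. There, (7) with $\theta=0$ is at most $e^{-(1-2\epsilon)\kappa\ell_0}$. This gives the type I bound, and the type II bound follows in the same way.

*Case 2: $E_{\mathbb Q}(1-e^{-\kappa'q/2})<(M-\epsilon)\kappa/2$.* Put $\bar q=\epsilon/(M\kappa)$. From $1-e^{-y}\ge y(1-y/2)$ we obtain, for large $\ell$,
$$E_{\mathbb Q}[q;\ q\le\bar q]\le\frac{(M-\epsilon)\kappa/\kappa'}{1-\epsilon/(4M)}\le M-\frac\epsilon2.\tag{9}$$
Set $A=8(M+2)/\epsilon$ and $D=36MA$. Choose $D_0\in(0,D)$ with $e^{AD_0/2}\le1+\epsilon/(8M)$, and an integer $n\ge8Me^{AD/2}/\epsilon$.

For the $n$ values $k=(D/\bar q)(D/D_0)^i$, $0\le i<n$, the intervals $(D_0/k,D/k]$ are disjoint subsets of $[0,\bar q]$. By (9), one of these values satisfies
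$$E_{\mathbb Q}[q;\ D_0<kq\le D]\le M/n.$$
Use this $k$, and take $s^2=Ak$. Note that $DM\kappa/\epsilon\le k=O(\kappa)$, so $k$ and $s$ tend to zero.

If $kq\ge D$, then $s\sqrt{Mq}\le kq/6$, and so $\psi(q)\le-kq/4$. For all $q$ we have $e^{\psi(q)}-1\le(s^2q/2)e^{Akq/2}$. Splitting at $kq=D_0$ and $kq=D$ gives
$$E_{\mathbb Q}e^{\psi(q)}-1\le\frac{s^2}2\Big\{\Big(1+\frac\epsilon{8M}\Big)\Big(M-\frac\epsilon2\Big)+\frac{Me^{AD/2}}n\Big\}\le\frac{s^2}2\Big(M-\frac\epsilon4\Big).$$
The logarithm of the bound (8) is therefore at most $k\{1+M/2-A\epsilon/8+o(1)\}$, which is negative. The risk does not increase.

Finally, on $\{\chi=1\}\setminus B_M$ we have $q_0\ge\ell_0$, and hence $kq_0\ge D$. There, (7) with $\theta=0$ is at most $\exp\{O(k)-k\ell_0/4\}\le e^{-\kappa\ell_0}$. The type II error is treated identically. □

### A.2 Proof of Lemma 3.1

*Lagrange multipliers.* For $\lambda=(\lambda_0,\lambda_1)\ge0$, let $B(\lambda)$ be the infimum of $r_c(\delta)+\lambda_0\alpha(\delta)+\lambda_1\beta(\delta)$ over two-look procedures with $\tau_1\in\mathcal T$.

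As in Appendix A.2 of LS, condition on the standardized first observation $x$. By the Neyman–Pearson Lemma, conditional error probabilities $\Phi(-\xi)$ and $\Phi(-\zeta)$ require a further duration $(\xi+\zeta)_+^2/\theta_1^2$. Thus $B(\lambda)=\inf_{t\in\mathcal T}\Psi_\lambda(t)$, where
$$\Psi_\lambda(t)=ct+\int J(g,p,q)\,dx,$$
$$J(g,p,q)=\inf_{\xi,\zeta}\Big\{g\,\frac{(\xi+\zeta)_+^2}{\theta_1^2}+p\,\Phi(-\xi)+q\,\Phi(-\zeta)\Big\}.$$
Here $g=g_++g_-$, and
$$g_\pm=w_\pm\phi(x-u_\pm\sqrt t),\qquad p=\lambda_0\phi(x),\qquad q=\lambda_1\phi(x-\theta_1\sqrt t).$$

Call a family $\lambda=\lambda(\alpha)$ *moderate* if $\log\lambda_j\sim\ell$ for $j=0,1$. We claim that for any fixed positive multiples $a,b$ of $\alpha$, there is a moderate $\lambda$ with
$$U(a,b)\le B(\lambda)-\lambda_0a-\lambda_1b+O(z^{-3}).\tag{10}$$
The function $U$ is finite, convex and nonincreasing, so a subgradient $-\lambda$ at $(a,b)$ gives (10) without the error term. The choice $\xi=\zeta=2z$ has errors at most $\alpha^4$ and bounded cost. Hence $U(a/2,b/2)=O(1)$, and the subgradient inequality gives $\lambda_0a+\lambda_1b=O(1)$. Adding $1/(\alpha z^3)$ to each multiplier proves the claim.

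*The first-order limit.* Let $\lambda$ be moderate and let $t\to t_0<\infty$. Define the windows $\mathcal W_\pm=\{x:|x-u_\pm\sqrt t|\le\sqrt z\}$. Taking $\xi=\zeta=2z$ shows that the integral of $J$ outside both windows is $o(1/\ell)$. Uniformly on $\mathcal W_\pm$,
$$p/g_\pm=e^{\ell(I_{\pm,0}(t_0)+o(1))},\qquad q/g_\pm=e^{\ell(I_{\pm,1}(t_0)+o(1))}.$$
The same choice of $\xi,\zeta$ shows that $J(g_\pm,p,q)/g_\pm$ is bounded there. The normal tail estimate $\log\Phi(-y)\sim-y^2/2$ now gives three facts, uniformly on the window.

- (a) If $I_{\pm,1}(t_0)>0$, the infimum may be restricted to $\zeta\ge z\{\sqrt{I_{\pm,1}(t_0)}-o(1)\}$. The same holds for $\xi$ with $I_{\pm,0}$.
- (b) If both $I_{\pm,j}(t_0)$ are positive, then $J(g_\pm,p,q)/g_\pm\to\sigma_\pm(t_0)$. The lower bound follows from (a), and slightly larger $\xi,\zeta$ give the upper bound.
- (c) If either is negative, then $J\le\min(p,q)$ is exponentially small in $\ell$ relative to $g_\pm$.

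Since $J(g,p,q)\ge J(g_+,p/2,q/2)+J(g_-,p/2,q/2)$, we get $\liminf\Psi_\lambda(t)\ge H(t_0)$.

If $t_0>0$, the windows are eventually disjoint, and $g/g_\pm-1$ is exponentially small in $\ell$ on $\mathcal W_\pm$. Hence $\Psi_\lambda(t)\to H(t_0)$ for $t_0\notin\{0,1,1+\epsilon\}$.

The function $H$ is right-continuous, $t^*$ is interior to $\mathcal T$, and $\Psi_\lambda(t)\ge ct$. It follows that $B(\lambda)\to H(t^*)$, and that every asymptotically minimizing $t$ tends to $t^*$. For such $t$ the lower bounds on the two windows must both be attained:
$$\int_{\mathcal W_\pm}J\,dx\to w_\pm\sigma_\pm(t^*).\tag{11}$$
By (10), $\limsup U(\alpha,\alpha)\le H(t^*)$. Weak duality with $\lambda_0=\lambda_1=1/(\alpha z^3)$ gives the reverse bound. This proves the first assertion.

*Moving the first look.* Take $(a,b)$ as in the lemma and $\lambda$ as in (10). Put $\Lambda=(\lambda_0a/\alpha,\lambda_1b/\alpha)$, which is also moderate. Weak duality and (10) give
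$$U(\alpha,\alpha)-U(a,b)\ge B(\Lambda)-B(\lambda)-o(1/\ell).\tag{12}$$
Let $t$ minimize $\Psi_\Lambda$ to within $z^{-3}$, and define $t'$ by
$$\sqrt{t'}=\sqrt t-(1-\epsilon)z^{-2}\log\omega .$$
Then $t'\in\mathcal T$ eventually, and $\ell(t-t')\to(1-\epsilon)\sqrt{t^*}\log\omega$.

Compare the integrands of $\Psi_\Lambda(t)$ and $\Psi_\lambda(t')$ at the same displacement $y$ from the center of a window. We have $|u_\pm-\theta_j|\le z$ and $|y|\le\sqrt z$. Passing from $t$ to $t'$ therefore raises $\log\phi(y+(u_\pm-\theta_j)\sqrt t)$ by at most
$$(1-\epsilon)\sqrt{1+\epsilon}\,\log\omega+o(1)\le\log\omega.$$
Put $K=\omega/\eta$. The new values $(p',q')$ are then at most $(p,Kq)$ if $t^*=1$, and at most $(Kp,q)$ if $t^*=1+\epsilon$. The relative change in $g$ is exponentially small.

Suppose the infimum defining $J$ can be restricted to $\zeta\ge\zeta_0>0$. Increase $\zeta$ by $m=(\log K)/\zeta_0$, and use $\Phi(-\zeta-m)\le e^{-\zeta m}\Phi(-\zeta)$. This gives
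$$\sqrt{J(g,p,Kq)}\le\sqrt{J(g,p,q)}+\frac{\sqrt g\,\log K}{\theta_1\zeta_0}.$$
The symmetric inequality holds for $p$.

Let $j$ index the coordinate multiplied by $K$, and suppose $I_{\pm,j}(t^*)>0$. By (a), (11) and Minkowski's inequality, the integral over $\mathcal W_\pm$ increases by at most
$$\frac1\ell\Bigg\{\frac{w_\pm\sqrt{\sigma_\pm(t^*)}\,\log K}{\rho\sqrt{I_{\pm,j}(t^*)}}+o(1)\Bigg\}.\tag{13}$$

If $t^*=1$, then $j=1$. On $\mathcal W_+$ we have $I_{+,1}(1)>0$ and $\sigma_+(1)=0$, so (13) is $o(1/\ell)$. On $\mathcal W_-$ we have $I_{-,1}(1)=\epsilon/(1+\epsilon)$ and $w_-\sqrt{\sigma_-(1)}=O(\epsilon)$, so (13) is at most $(C\sqrt\epsilon+o(1))/\ell$.

If $t^*=1+\epsilon$, then $j=0$. On $\mathcal W_-$ we have $I_{-,0}(t^*)>0$ and $\sigma_-(t^*)=0$, so (13) is $o(1/\ell)$. On $\mathcal W_+$ we have $I_{+,0}(t^*)=-\epsilon$, so the new integral is exponentially small by (c).

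In either case,
$$B(\lambda)\le\Psi_\lambda(t')\le B(\Lambda)-\frac{(1-\epsilon)c\log\omega-C\sqrt\epsilon-o(1)}\ell .$$
Together with (12), this proves the lemma. □
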